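# Momentum Is No Substitute for Minibatches: Uniform Convexity Is Necessary, up to Renorming, for Normalised Steepest Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalised steepest descent with momentum is the template behind Muon. It is known to find an $\varepsilon$-stationary point with $\mathcal O(\varepsilon^{-2-q})$ samples if the noise has a bounded $p$-th moment in the dual norm and the norm is $q$-uniformly convex, where $q=p/(p-1)$. We prove the converse, up to renorming. In every infinite-dimensional reflexive Banach space, we determine the worst-case complexity of the method over norms within an absolute factor of the given one, up to absolute factors in the complexity and in $\varepsilon$. It is governed by the decay of martingale averages in the dual space. The lower bound covers single-sample updates with any deterministic schedule of momentum parameters and positive stepsizes, and uses noise whose law depends on the query point. Consequently, the method has the rate $\mathcal O(\varepsilon^{-2-q})$ under every equivalent norm exactly when one of these norms is $q$-uniformly convex. We also obtain a space in which minibatching attains the Euclidean rate, while momentum has no finite worst-case guarantee at any sufficiently small accuracy.

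## 1 Introduction

We study the minimisation of an $L$-smooth non-convex function $F$ on a Banach space $\mathcal B$, given unbiased stochastic gradients. Methods such as Muon (Jordan et al., 2024) and Scion (Pethick et al., 2025) step in the direction of steepest descent for a gradient estimate. This estimate can be an average of samples drawn at the current point (*minibatching*) or a moving average along the trajectory (*momentum*).

In Euclidean space, the choice does not affect the leading term of the sample complexity. If the noise has $p$-th moment at most $\sigma^p$ and the initial gap is at most $\Delta$, both estimators need

$$
\mathcal O\Big(\frac{\Delta L}{\varepsilon^2}\Big(\frac{\sigma}{\varepsilon}\Big)^{q}\Big),\qquad q=\frac p{p-1}, \tag{1}
$$

samples (Cutkosky and Mehta, 2020; Hübler, Fatkhullin and He, 2025; Liu and Zhou, 2025).

Hübler, Pethick and Sra (2026), henceforth HPS, extend the momentum guarantee to $q$-uniformly convex norms. More generally, suppose the dual norm is within a factor $\rho$ of a norm with $p$-smoothness constant $S$. Their Theorem C.6 then gives the leading term (1) with $\sigma$ replaced by $\rho S\sigma$. For the spectral norm, this yields the factor $\min\{m,n\}$ in their guarantee for Muon, which they match by a lower bound.

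For a general geometry, two obstacles stand in the way of a converse. First, a lower bound valid for all algorithms cannot distinguish momentum from minibatching. Minibatch errors are independent, so controlling them requires only Rademacher type, which is weaker than uniform smoothness. Second, it is not enough to show that the momentum error can be large. An inaccurate estimate may still give descent on average, and a schedule may take its long steps at the moments when the estimate is accurate. This leaves the question:

> *Is uniform convexity a requirement of the momentum method, or only of its analysis?*

**Contributions.** We show that, up to renorming, it is a requirement of the method. Our lower bounds concern infinite-dimensional reflexive spaces, one sample per step, and deterministic schedules with positive stepsizes.

1. We give an upper bound for every norm (Theorem 3.1) and a matching lower bound for a norm within an absolute factor of it (Theorem 3.2). The lower bound holds for all iterates simultaneously, with probability one.
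2. We deduce that the best constant $\rho S$ in the guarantee of HPS is sharp up to an absolute factor, in the worst case over such norms and for small $\varepsilon$. The rate (1) under all equivalent norms characterises spaces with a $q$-uniformly convex renorming. Finite complexity under all equivalent norms characterises superreflexive spaces (Corollaries 3.5 and 3.6).
3. We exhibit a space in which minibatching attains (1), whereas momentum has infinite worst-case complexity for all sufficiently small $\varepsilon$ (Theorem 3.7).

The main tool is a renorming in which martingale noise can hold the norm of the momentum error at an exactly prescribed level (Lemma 3.3).

## 2 Preliminaries

**Notation.** The space $(\mathcal B,\|\cdot\|)$ is real and reflexive, so linear functionals attain their minimum on its unit ball. Gradients are elements of the dual $(\mathcal B^*,\|\cdot\|_*)$. We fix $p\in(1,2]$, put $q=p/(p-1)$, and write $|\cdot|$ for Euclidean norms. A random variable is *simple* if it takes finitely many values.

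**Algorithm.** Starting from $x_1=0$, the method NSSD-M of HPS iterates

$$
m_t=\beta_tm_{t-1}+\alpha_t\nabla f(x_t,\xi_t),\qquad 
x_{t+1}\in x_t+\eta_t\operatorname*{argmin}_{\|d\|\le1}\langle m_t,d\rangle ,
$$

where $\alpha_t=1-\beta_t$ and the $\xi_t$ are i.i.d. Their initialisation $m_0=\nabla f(x_1,\xi_1)$ amounts to setting $\beta_1=0$, which we do throughout. A *positive schedule* is a deterministic sequence with $\eta_t>0$ and $\beta_t\in[0,1)$. Unrolling gives

$$
m_t=\sum_{\tau\le t}c_{\tau,t}\nabla f(x_\tau,\xi_\tau),\qquad c_{\tau,t}=\alpha_\tau P_{\tau,t},\qquad P_{\tau,t}=\prod_{\tau<j\le t}\beta_j .
$$

An *instance* is an objective and an oracle satisfying the assumptions of HPS, with $\Delta,L,\sigma>0$.

**Assumption 1.** $F(0)-\inf F\le\Delta$.

**Assumption 2.** $\|\nabla F(x)-\nabla F(y)\|_*\le L\|x-y\|$ for all $x,y$.

**Assumption 3.** $\mathbb E\nabla f(x,\xi)=\nabla F(x)$ and $\mathbb E\|\nabla f(x,\xi)-\nabla F(x)\|_*^p\le\sigma^p$ for all $x$.

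Let $\mathfrak m_\varepsilon\in\mathbb N\cup\{\infty\}$ be the least $T$ for which some positive schedule guarantees $\mathbb E\min_{t\le T}\|\nabla F(x_t)\|_*\le\varepsilon$ on every instance. The schedule may depend on the norm and on $p,\Delta,L,\sigma,\varepsilon$.

When we renorm $\mathcal B$, the new norm is used in the algorithm, the assumptions and the stationarity measure. We call a norm *nearby* if its dual lies between $\frac13\|\cdot\|_*$ and $29\|\cdot\|_*$. We write $\overline{\mathfrak m}_\varepsilon$ for the supremum of $\mathfrak m_\varepsilon$ over nearby norms.

### 2.1 Martingale Averages in General Norms

**Definition 2.1.** Let $(X,\|\cdot\|)$ be a nonzero Banach space.

(i) A sum $S=d_1+\dots+d_k$ of $X$-valued martingale differences is *admissible* if its filtration is finite, $\mathcal F_0$ is trivial, and $\mathbb E[\|d_j\|^p\mid\mathcal F_{j-1}]\le1$ for all $j$. Define

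$$
w_N(X)=\frac1N\sup_{S\text{ admissible of length }N}\mathbb E\|S\|,\qquad 
N_p(X,\delta)=\inf\{N:w_N(X)\le\delta\}.
$$

(ii) A norm $\psi$ is *$p$-uniformly smooth with constant $S\ge1$* if $\psi(x+y)^p+\psi(x-y)^p\le2\psi(x)^p+2S^p\psi(y)^p$ for all $x,y$. Let $K_p(X)\in[1,\infty]$ be the infimum of $\rho S$ over such norms with $\psi\le\|\cdot\|\le\rho\psi$.

Note that $0<w_N\le w_1=1$. By the duality of Ball, Carlen and Lieb (1994, Lemma 5), $K_p(\mathcal B^*)$ is finite exactly when $\mathcal B$ has an equivalent $q$-uniformly convex norm. The next lemma is a variant of the renorming theorem of Pisier (1975), proved in Appendix A.

**Lemma 2.2.** For every $N$ we have $w_N(X)\le2K_p(X)N^{-1/q}$. Moreover, $\liminf_{N}N^{1/q}w_N(X)\ge K_p(X)/1152$.

## 3 Main Results

Section 3.1 bounds the complexity from above and Section 3.2 from below. Sections 3.3 and 3.4 draw the consequences for uniform convexity and for minibatching.

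### 3.1 A Guarantee for Arbitrary Norms

**Theorem 3.1 (Upper bound).** Let $\varepsilon\le\sqrt{\Delta L}$ and $w_N(\mathcal B^*)\le\varepsilon/(24\sigma)$. Choose $\beta_t=1-1/\min\{t,N\}$ and $\eta_t=\varepsilon/(8LN)$. Then there is $T\le33N\Delta L/\varepsilon^2$ such that, on every instance,

$$
\frac1{T-N+1}\sum_{t=N}^T\mathbb E\|\nabla F(x_t)\|_*\le\varepsilon .
$$

The proof, in Appendix B, follows the usual momentum analysis. Together with Lemma 2.2, the theorem recovers the leading terms in the guarantees of HPS.

### 3.2 A Matching Lower Bound

**Theorem 3.2 (Lower bound).** Let $\mathcal B$ be infinite-dimensional and reflexive. Suppose that $\varepsilon\le\sqrt{\Delta L}/40$ and $w_N(\mathcal B^*)>10^5\varepsilon/\sigma$, and put

$$
T=N\Big\lfloor\frac{\Delta L}{1400\,\varepsilon^2}\Big\rfloor .
$$

There is a nearby norm with the following property. For every positive schedule, there is an instance on which, with probability one, none of $x_1,\dots,x_T$ is $\varepsilon$-stationary.

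The norm depends on $p,N,T$, but not on the schedule or on how ties in the argmin are broken. Combining the two theorems gives, for $\varepsilon\le c\min\{\sigma,\sqrt{\Delta L}\}$,

$$
c\,\frac{\Delta L}{\varepsilon^2}\,N_p\Big(\mathcal B^*,\frac{C\varepsilon}\sigma\Big)
\;\le\;\overline{\mathfrak m}_\varepsilon\;\le\;
C\,\frac{\Delta L}{\varepsilon^2}\,N_p\Big(\mathcal B^*,\frac{c\varepsilon}\sigma\Big), \tag{2}
$$

with $c=10^{-6}$ and $C=10^5$. The construction itself is finite-dimensional: it adds $T+2$ coordinates to a finite-dimensional space of gradients (Proposition C.1).

The proof rests on two lemmas. The first turns a bound on an expected norm into exact control of the norm.

**Lemma 3.3 (Steering).** Let $Y$ be a finite-dimensional normed space with $\dim Y\ge2$, and let $N\in\mathbb N$. There is a norm $\Phi$ on $Y$ with $\|\cdot\|\le\Phi\le13\|\cdot\|$ and the following property. Whenever $\Phi(z)=r$ and $r'\ge(1+1/N)r$, some simple mean-zero $\zeta$ satisfies

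$$
\Phi(z+\zeta)=r'\quad\text{almost surely},\qquad 
\big(\mathbb E\,\Phi(\zeta)^p\big)^{1/p}\le\frac{4000\,(r'-r)}{w_N(Y)} .
$$

The level at which we hold the noise is determined by the schedule. Set $h_0=0$, call step $t$ *heavy* if $N\alpha_t\ge\beta_th_{t-1}$, and let

$$
h_t=\beta_th_{t-1}+\alpha_t\mathbf 1\{t\text{ is heavy}\}. \tag{3}
$$

The second lemma concerns a noiseless Euclidean method that may move only when its momentum exceeds a multiple of $h_t$.

**Lemma 3.4 (Hard objective).** Fix $N,T$ and a positive schedule. There are $R\in[4,5]$ and a function $G:\mathbb R^T\to\mathbb R$ with $50$-Lipschitz gradient and $G(0)-\inf G\le7\lceil T/N\rceil$ such that the recursion

$$
a_t=\beta_ta_{t-1}-\alpha_t\nabla G(y_t),\qquad 
y_{t+1}=y_t+\eta_t\mathbf 1\{|a_t|>Rh_t\}\frac{a_t}{|a_t|}, \tag{4}
$$

started at $y_1=0$, satisfies $|a_t|\neq Rh_t$ and $|\nabla G(y_t)|\ge1/\sqrt2$ for all $t\le T$.

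*Proof sketch of Theorem 3.2.* We use gradients $(z,\mu,\nu)$ with the dual norm $\max\{\Phi(z),|\mu|\}+|\nu|$. The true gradient lies in the $\mu$-block, and the corresponding variables move only when $|\mu|$ exceeds $\Phi(z)$. Lemma 3.3 keeps the noise in the $z$-block at a level proportional to $h_t$, so these variables follow (4).

The oracle has no memory, yet it must know the current noise in order to steer it. A small noise term in the two-dimensional $\nu$-block records this information in the iterate. Finally, Dvoretzky's theorem places the construction inside $\mathcal B^*$. The complete proof is in Appendix C.

### 3.3 Necessity of Uniform Convexity

In both corollaries, $\mathcal B$ is infinite-dimensional and reflexive, and $\Delta,L,\sigma$ are fixed. The proofs are in Appendix D.

**Corollary 3.5.** The space $\mathcal B$ has an equivalent $q$-uniformly convex norm if and only if $\mathfrak m_\varepsilon=\mathcal O(\varepsilon^{-2-q})$, as $\varepsilon\to0$, under every equivalent norm. In that case, with $K=K_p(\mathcal B^*)$ and absolute constants $c',C'>0$, all sufficiently small $\varepsilon$ satisfy

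$$
\frac{\Delta L}{\varepsilon^2}\Big(\frac{c'K\sigma}{\varepsilon}\Big)^q\le\overline{\mathfrak m}_\varepsilon\le\frac{\Delta L}{\varepsilon^2}\Big(\frac{C'K\sigma}{\varepsilon}\Big)^q .
$$

HPS analyse Muon by comparing the dual norm with a uniformly smooth one. Corollary 3.5 shows that the best such comparison gives the right asymptotic constant, up to an absolute factor in $K$. No analysis that is stable under bounded renorming can improve on it, for any positive schedule.

Recall that a space is *superreflexive* if every space finitely representable in it is reflexive.

**Corollary 3.6.** If $\mathcal B$ is superreflexive, then $\mathfrak m_\varepsilon<\infty$ for every equivalent norm and every $\varepsilon>0$. Otherwise, there is a single equivalent norm under which $\mathfrak m_\varepsilon=\infty$ for all $p\in(1,2]$ and all $\varepsilon\le10^{-6}\min\{\sigma,\sqrt{\Delta L}\}$.

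### 3.4 Momentum Versus Minibatching

**Theorem 3.7 (Separation).** There is a separable reflexive Banach space in which the following hold for all $p\in(1,2]$ and $\varepsilon\le10^{-6}\min\{\sigma,\sqrt{\Delta L}\}$.

1. Minibatch normalised steepest descent finds an $\varepsilon$-stationary point, in expectation, within the bound (1). The hidden constant depends only on $p$.
2. For every $T$ and every positive schedule, there is an instance on which NSSD-M has $\|\nabla F(x_t)\|_*>\varepsilon$ for all $t\le T$, with probability one.

**Remark 3.8.** Minibatching is NSSD-M with $\eta_t=0$ inside each batch, so positivity of the stepsizes cannot be dropped. The dependence of the noise on the query point is also essential. If its law does not depend on $x$, the errors are independent. The proof of Theorem 3.1 then gives (1) for momentum whenever $\mathcal B^*$ has Rademacher type $p$, by using inequality (10) below in place of Lemma A.2.

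## 4 Related Work

**Upper bounds in general norms.** Cutkosky and Mehta (2021) analyse clipped normalised momentum in spaces with a $2$-uniformly smooth dual. HPS treat $p$-uniformly smooth duals without clipping. Zhang and Lin (2026) bound the complexity for arbitrary matrix norms by a martingale factor closely related to $K_p$, and Theorem 3.1 is a version of such bounds at a fixed accuracy. Sokolov, Tyurin and Richtárik (2026) analyse a minibatch method under light-tailed noise through the regularity constant of the dual norm.

**Lower bounds.** Arjevani et al. (2023) settle the Euclidean problem with bounded variance. For the spectral norm, HPS obtain the factor $\min\{m,n\}$ for zero-respecting algorithms on elongated matrices. Zhang and Lin (2026) extend this to randomised gradient-only algorithms and all aspect ratios, in sufficiently high dimension. Tao et al. (2026) give lower bounds for SignSGD and Muon in their own geometries. These results treat particular norms. We know of no earlier converse for general spaces, nor of an earlier separation of momentum from minibatching in this model. Our use of interpolation along a prescribed trajectory follows Drori and Shamir (2020).

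**Martingales and geometry.** Pisier (1975) relates martingale type to smooth renormings. Srebro, Sridharan and Tewari (2011) use this relation to characterise online mirror descent, and Rakhlin, Sridharan and Tewari (2015) develop the associated uniform laws of large numbers. The gap between Rademacher type and reflexivity is due to James (1978); see also Pisier and Xu (1987). Lemma 3.3 draws on the rough norms of Leach and Whitfield (1972), the extremal norms of Barabanov (1988), and Doob's change of measure.

## 5 Conclusion and Limitations

Up to bounded renorming, the complexity of single-sample normalised momentum is determined by martingale averages in the dual space. Uniform convexity is therefore the right hypothesis for the guarantee of HPS, and momentum cannot replace minibatching in every geometry.

The lower bound holds for a nearby norm, and we do not know whether it holds for every given norm. In particular, it is not a new lower bound for Muon in the exact spectral norm. The hard instance depends on the schedule, and its noise law is discontinuous in the query point. Assumption 3 permits this, but mean-squared smoothness would not. We do not cover data-dependent schedules, clipping, or momentum combined with batches.

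## A Technical Lemmas

**Lemma A.1 (Azagra, Le Gruyer and Mudarra, 2018).** Suppose that finitely many triples $(y_i,g_i,f_i)\in\mathbb R^T\times\mathbb R^T\times\mathbb R$ satisfy, for all $i,j$,

$$
\Big|f_j-f_i-\tfrac12\langle g_i+g_j,y_j-y_i\rangle\Big|\le\frac M4|y_j-y_i|^2-\frac1{4M}|g_j-g_i|^2 .
$$

Put $U(y)=\min_i\{f_i+\langle g_i,y-y_i\rangle+\frac M2|y-y_i|^2\}$, and let $\operatorname{conv}$ denote the convex envelope. Then $G=\operatorname{conv}(U+\frac M2|\cdot|^2)-\frac M2|\cdot|^2$ has $M$-Lipschitz gradient, with $G(y_i)=f_i$ and $\nabla G(y_i)=g_i$.

Since $\inf U+\frac M2|\cdot|^2$ is a convex minorant of $U+\frac M2|\cdot|^2$, we also have $G\ge\min_i\{f_i-|g_i|^2/(2M)\}$.

**Lemma A.2.** Let $k\le N$. Suppose that, conditionally on the past, each of $d_1,\dots,d_k$ has a Bochner integrable mean-zero law on $X$ with $p$-th moment at most $1$. Then $\mathbb E\|\sum_jd_j\|\le Nw_N(X)$.

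*Proof.* Let $U_k(z)$ be the supremum of $\mathbb E\|z+S\|$ over admissible sums of length $k$. This function is $1$-Lipschitz. Concatenating sums gives $\mathbb EU_{k-1}(z+d)\le U_k(z)$ for simple mean-zero $d$ with $\mathbb E\|d\|^p\le1$. The inequality extends to general $d$ by approximating it with its conditional expectations on finite partitions. Backward induction gives $\mathbb E\|\sum_jd_j\|\le U_k(0)\le U_N(0)=Nw_N(X)$. ∎

*Proof of Lemma 2.2.* Let $\psi,\rho,S$ be as in Definition 2.1. For mean-zero $d$, Jensen's inequality gives $\mathbb E\psi(x-d)^p\ge\psi(x)^p$. Hence $\mathbb E\psi(x+d)^p\le\psi(x)^p+2S^p\mathbb E\psi(d)^p$. Iterating yields $Nw_N\le\rho(2S^pN)^{1/p}$, which proves the first claim.

For the second claim, consider finite dyadic martingales $D=\sum_j\chi_jv_j$. Here the $\chi_j$ are independent fair signs, and $v_j$ depends only on the earlier signs. Put $\Sigma=(\sum_j\|v_j\|^p)^{1/p}$. Let $\Lambda\ge1$ be the supremum of $\mathbb E\|D\|$ subject to $\Sigma\le1$ almost surely.

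*Slowing down a martingale.* Fix such a $D$. After a small perturbation, all $v_j$ are nonzero. For large $N$, define a process as follows. When the next increment is $\chi_jv_j$, add $(N/2)^{1/p}\chi_jv_j$ with probability $2/(N\|v_j\|^p)$, and otherwise wait for one step. This process is admissible.

Given the signs, its expected duration is $N\Sigma^p/2\le N/2$. It therefore finishes by time $N$ with conditional probability at least $1/2$. Thus $Nw_N\ge\frac14N^{1/p}\mathbb E\|D\|$, and $\liminf N^{1/q}w_N\ge\Lambda/4$. It remains to prove $K_p\le288\Lambda$ when $\Lambda$ is finite.

*Extrapolation (Burkholder, 1973).* Let $D$ be any dyadic martingale, let $D^*$ be the largest norm of a partial sum, and put $\delta=1/(9\Lambda)$. Start summing increments after the norm first exceeds $\lambda$. Stop just before the predictable sum $\sum_{i\le j}\|v_i\|^p$ exceeds $(\delta\lambda)^p$.

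Conditionally on the past at the starting time, the resulting martingale has expected final norm at most $\Lambda\delta\lambda$. On the event $\{D^*>2\lambda,\ \Sigma\le\delta\lambda\}$, its norm exceeds $(1-\delta)\lambda$ at some time. Doob's inequality gives

$$
\mathbb P(D^*>2\lambda,\ \Sigma\le\delta\lambda)\le\tfrac18\,\mathbb P(D^*>\lambda).
$$

Integrating against $p\lambda^{p-1}d\lambda$ yields $\mathbb E\|D\|^p\le M^p\mathbb E\Sigma^p$ with $M=72\Lambda$.

*Renorming (Pisier, 1975).* Define $\psi(x)^p=\sup_D\{\mathbb E\|x+D\|^p-2M^p\mathbb E\Sigma^p\}$. This function is convex, even and $p$-homogeneous, and it lies between $\|x\|^p$ and $2\|x\|^p$. So $\psi$ is a norm. Prepending a step $\pm v$ gives

$$
\psi(x+v)^p+\psi(x-v)^p\le2\psi(x)^p+4M^p\|v\|^p .
$$

After rescaling $\psi$, we may take $\rho\le2$ and $S\le2M$. Hence $K_p\le4M=288\Lambda$. ∎

## B Proof of the Upper Bound

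*Proof of Theorem 3.1.* Write $\eta=\varepsilon/(8LN)$. For $t\ge N$, the weights are $c_{\tau,t}=N^{-1}(1-1/N)^{t-\max\{\tau,N\}}$. On the block $jN\le t-\tau<(j+1)N$, they are at most $N^{-1}\min\{1,e^{1-j}\}$. Applying Lemma A.2 to each block bounds the expected norm of the noise in $m_t$ by $3\sigma w_N$.

The mean lag $\ell_t=\sum_\tau c_{\tau,t}(t-\tau)$ satisfies $\ell_t=\beta_t(\ell_{t-1}+1)\le N-1$. Therefore

$$
\mathbb E\|m_t-\nabla F(x_t)\|_*\le3\sigma w_N+L\eta(N-1),\qquad t\ge N .
$$

Smoothness and the choice of direction give the standard descent inequality

$$
F(x_{t+1})\le F(x_t)-\eta\|\nabla F(x_t)\|_*+2\eta\|m_t-\nabla F(x_t)\|_*+\tfrac12L\eta^2 . \tag{5}
$$

Since $\|x_N\|\le\varepsilon/(8L)$ and $\|\nabla F(0)\|_*\le\sqrt{2\Delta L}$, we have $F(x_N)-\inf F\le2\Delta$. Sum (5) over the $M=\lceil32N\Delta L/\varepsilon^2\rceil$ steps starting at $N$. The average expected gradient norm is then at most

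$$
\frac{2\Delta}{\eta M}+6\sigma w_N+2L\eta N\le\frac\varepsilon2+\frac\varepsilon4+\frac\varepsilon4 .
$$

Finally, $T=N+M-1\le33N\Delta L/\varepsilon^2$. ∎

## C Lower Bound Proofs

### C.1 Proof of Lemma 3.3

Write $w=w_N(Y)$ and $\vartheta=12/(Nw)$.

**Step 1: the norm.** For $0\le k\le N$, define

$$
V_k(z)=\sup_{\varphi,S}\ \mathbb E\|z+\vartheta\varphi(z)S\|,\qquad 
\Phi(z)=\max_{0\le k\le N}2^{-k/N}V_k(z).
$$

The supremum ranges over functionals $\varphi$ of norm at most one and admissible sums $S$ of length $k$ with increments in $\ker\varphi$. Each $V_k$ is a supremum of seminorms, and $\|z\|=V_0(z)\le V_k(z)\le13\|z\|$. So $\Phi$ is a norm satisfying the stated bounds.

We claim that $V_N(z)\ge3\|z\|$. Take $\|z\|=\varphi(z)=\|\varphi\|=1$ and a unit vector $e\in\ker\varphi$. If $S$ is admissible in $Y$, then $\frac12(S-\varphi(S)z)$ and $\varphi(S)e$ are admissible in $\ker\varphi$. The triangle inequality gives $w\le3w_N(\ker\varphi)$. Hence $V_N(z)\ge\vartheta Nw/3-1=3$.

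In particular, for $z\ne0$ the maximum defining $\Phi(z)$ is attained at some $k\ge1$.

**Step 2: growth in expectation.** Let $\Phi(z)=1$ and take such a $k$. Choose $\varphi$ and $S=d_1+\dots+d_k$ with

$$
\mathbb E\|z+\vartheta\varphi(z)S\|\ge2^{-1/(2N)}V_k(z),
$$

and set $\zeta_0=\vartheta\varphi(z)d_1$. Because $\varphi(\zeta_0)=0$,

$$
z+\vartheta\varphi(z)S=(z+\zeta_0)+\vartheta\varphi(z+\zeta_0)(S-d_1).
$$

Conditioning on the first step gives

$$
2^{k/N-1/(2N)}\le\mathbb EV_{k-1}(z+\zeta_0)\le2^{(k-1)/N}\,\mathbb E\Phi(z+\zeta_0).
$$

Thus $\mathbb E\Phi(z+\zeta_0)\ge2^{1/(2N)}\ge1+1/(3N)$. Also $(\mathbb E\Phi(\zeta_0)^p)^{1/p}\le13\vartheta$. Given $\gamma\in[0,1/(3N)]$, we may therefore multiply $\zeta_0$ by a number in $[0,1]$ to arrange $\mathbb E\Phi(z+\zeta_0)=1+\gamma$.

**Step 3: growth with probability one.** Put $H=\Phi(z+\zeta_0)$. Define a probability measure and a new point by

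$$
d\mathbb Q=\frac H{1+\gamma}\,d\mathbb P,\qquad z'=\frac{1+\gamma}H(z+\zeta_0).
$$

Outcomes with $H=0$ have no $\mathbb Q$-mass. We have $\Phi(z')=1+\gamma$ almost surely, and $\mathbb E_{\mathbb Q}z'=\mathbb E(z+\zeta_0)=z$.

To bound the increment, note that $|H-1|\le\Phi(\zeta_0)$ and

$$
\frac{z+\zeta_0}H-z=\frac{\zeta_0+(1-H)z}{H}=\zeta_0+(1-H)\frac{z+\zeta_0}H .
$$

These two expressions give $\Phi(z'-z)\le\gamma+2\Phi(\zeta_0)/\max\{H,1\}$. Since $\gamma\le\mathbb E\Phi(\zeta_0)$ and $H\le\max\{H,1\}^p$,

$$
\big(\mathbb E_{\mathbb Q}\Phi(z'-z)^p\big)^{1/p}\le3\big(\mathbb E\Phi(\zeta_0)^p\big)^{1/p}\le39\vartheta .
$$

By homogeneity, one mean-zero step can multiply any radius $r$ by exactly $1+\gamma$, at an $L^p$-cost of at most $39\vartheta r$.

**Step 4: reaching the target.** The case $r'=0$ is trivial. Suppose that $0<r'\le2r$, and let

$$
j=\Big\lceil \frac{3N(r'-r)}r\Big\rceil\le\frac{4N(r'-r)}r .
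$$

Then $(r'/r)^{1/j}\le1+1/(3N)$. Apply Step 3 successively $j$ times with this growth factor. By Minkowski's inequality, the total cost is at most $39\vartheta jr'\le3744(r'-r)/w$.

If $r'>2r$, move to $\pm r'z/r$ with probabilities $(1\pm r/r')/2$. When $r=0$, use any unit vector in place of $z/r$. The cost is at most $r'+r\le3(r'-r)$, which suffices because $w\le1$. ∎

### C.2 Proof of Lemma 3.4

By (3), $h_t$ is positive and equals the sum of $c_{\tau,t}$ over heavy $\tau\le t$. If $\tau$ is not heavy, then $c_{\tau,t}\le h_\tau P_{\tau,t}/N\le h_t/N$. Hence

$$
\sum_{t-N<\tau\le t}c_{\tau,t}\le2h_t . \tag{6}
$$

We first prescribe the trajectory, its gradients and its function values, and then interpolate.

**Step 1: the trajectory.** Let $e_0,\dots,e_{T-1}$ be the standard basis of $\mathbb R^T$. For $\lambda\in[0,T-1]$, put

$$
v(\lambda)=\sum_k(1-|\lambda-k|)_+\,e_k .
$$

These vectors have nonnegative entries and norms in $[1/\sqrt2,1]$. They satisfy $|v(\lambda)-v(\lambda')|\le\sqrt2\min\{|\lambda-\lambda'|,1\}$, and they are orthogonal when $|\lambda-\lambda'|\ge2$.

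Start from $y_1=0$ and $\lambda_1=f_1=0$. At step $t$, define

$$
g_t=-v(\lambda_t),\qquad a_t=\sum_{\tau\le t}c_{\tau,t}v(\lambda_\tau),\qquad b_t=a_t/|a_t| .
$$

Call the step *moving* if $|a_t|>Rh_t$. On a moving step, set $y_{t+1}=y_t+\eta_tb_t$ and $\delta_t=\min\{\eta_t,1\}$. On other steps, set $y_{t+1}=y_t$ and $\delta_t=0$. In both cases, let

$$
\lambda_{t+1}=\lambda_t+\delta_t,\qquad f_{t+1}=f_t+\delta_t\langle g_t,b_t\rangle .
$$

The set of moving steps determines all the $a_t$, and there are finitely many such sets. We can therefore choose $R\in[4,5]$ so that no equality $|a_t|=Rh_t$ occurs.

**Step 2: the trajectory separates.** For $s<t$, write $\Lambda=\lambda_t-\lambda_s$ and $\rho=|y_t-y_s|$. We show that

$$
\min\{\Lambda,\Lambda^2\}\le8\rho^2 . \tag{7}
$$

First suppose that $\lambda_j<\lambda_s+1$ for all $s\le j<t$. Then all these $b_j$ lie in the cone generated by $b_s$ and at most three basis vectors. The generators are unit vectors with nonnegative entries.

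By the triangle inequality, the coefficients of each $b_j$ in these generators sum to at least one. The coefficients of $\sum_j\delta_jb_j$ therefore sum to at least $\Lambda$. Since the generators have nonnegative inner products, $|\sum_j\delta_jb_j|\ge\Lambda/2$. The vector $y_t-y_s$ dominates this sum entrywise, so $\rho\ge\Lambda/2$. This proves (7) for $\Lambda<1$.

If $\Lambda\ge1$, cut the interval greedily, ending each piece as soon as $\lambda$ has increased by at least one. The completed pieces account for at least half of $\Lambda$. The preceding bound applies to each piece, and their displacements have nonnegative inner products. Hence $\rho^2\ge\Lambda/8$.

**Step 3: interpolation.** By (7), $|g_t-g_s|^2\le16\rho^2$. Put $\bar g=(g_s+g_t)/2$ and $E=f_t-f_s-\langle\bar g,y_t-y_s\rangle$.

If $\Lambda<1$, no step between $s$ and $t$ is truncated. Thus

$$
|E|=\Big|\sum_{s\le j<t}\delta_j\langle g_j-\bar g,b_j\rangle\Big|\le\sqrt2\Lambda^2\le12\rho^2 .
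$$

If $\Lambda\ge1$, then $f_t-f_s\in[-\Lambda,0]$ and $\langle\bar g,y_t-y_s\rangle\in[-\rho,0]$. So $|E|\le\max\{\Lambda,\rho\}\le8\rho^2$.

Since $12\le50/4-16/200$, Lemma A.1 applies with $M=50$. It gives a function $G$ with $G(y_t)=f_t$, $\nabla G(y_t)=g_t$ and $G\ge f_T-1/100$. Our trajectory is then exactly (4).

**Step 4: the total decrease.** Consider at most $N$ consecutive steps starting at $t_0$. We show that $f$ decreases by at most $6$ during them. If none is moving, there is nothing to prove. Otherwise, let $t^*$ be the last moving step among them.

For $t_0\le t\le t^*$, inequality (6) gives

$$
P_{t,t^*}|a_t|\ge|a_{t^*}|-\sum_{t<\tau\le t^*}c_{\tau,t^*}\ge(R-2)h_{t^*}\ge2h_{t^*}.
$$

Consequently,

$$
\frac{c_{\tau,t}}{|a_t|}\le\frac{c_{\tau,t^*}}{2h_{t^*}},\qquad t_0\le\tau\le t\le t^*. \tag{8}
$$

For any fixed $\tau$, the steps $t\ge\tau$ with $\lambda_t<\lambda_\tau+2$ have $\sum\delta_t\le3$. In particular, the steps with $\lambda_t<\lambda_{t_0}+2$ decrease $f$ by at most $3$.

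At any later step $t$, only indices $\tau\ge t_0$ with $\lambda_t<\lambda_\tau+2$ contribute to $\langle v(\lambda_t),a_t\rangle$. By (8) and (6), these steps decrease $f$ by at most

$$
\sum_{\tau=t_0}^{t^*}\frac{c_{\tau,t^*}}{2h_{t^*}}\sum_{t\ge\tau:\ \lambda_t<\lambda_\tau+2}\delta_t\le3 .
$$

Therefore $G(0)-\inf G\le6\lceil T/N\rceil+1/100\le7\lceil T/N\rceil$. ∎

### C.3 The Finite-Dimensional Instance

Let $Y,N,\Phi$ be as in Lemma 3.3, and let $\Phi^*$ be the dual norm of $\Phi$. Equip $Z=Y\oplus\mathbb R^T\oplus\mathbb R^2$ with the norm

$$
n(z,\mu,\nu)=\max\{\Phi(z),|\mu|\}+|\nu| .
$$

We optimise over $Z^*$, whose points $(x,y,u)$ have norm $\max\{\Phi^*(x)+|y|,|u|\}$. Gradients lie in $Z$.

**Proposition C.1.** Suppose that $w_N(Y)\ge10^5\varepsilon/\sigma$ and $1400\varepsilon^2\lceil T/N\rceil\le\Delta L$. For every positive schedule, there is an instance on $Z^*$ on which the first $T$ iterates have gradient norm at least $\sqrt2\varepsilon$, with probability one. This holds however ties are broken.

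*Proof.* Put $\ell=100\varepsilon/L$. Apply Lemma 3.4 with stepsizes $\eta_t/\ell$, and define

$$
F(x,y,u)=2\varepsilon\ell\,G(y/\ell).
$$

This function satisfies Assumptions 1 and 2.

Every steepest descent direction $(d_x,d_y,d_u)$ for a momentum $(z,\mu,\nu)$ with $\nu\ne0$ satisfies

$$
d_u=-\frac\nu{|\nu|},\qquad 
d_y=\begin{cases}-\mu/|\mu|,&|\mu|>\Phi(z),\\ 0,&|\mu|<\Phi(z).\end{cases} \tag{9}
$$

*A tree of noise laws.* We construct a finite tree. A node at level $t$ carries the noise components $(z,\nu)$ of $m_{t-1}$ and the coordinate $u$ of the $t$-th iterate. We call $u$ its *label*. We maintain the identity $\Phi(z)=2\varepsilon Rh_{t-1}$. The root is at level $1$ and carries zeros.

Consider a node at level $t\le T$. If step $t$ is not heavy, put $\zeta=0$. If it is heavy, apply Lemma 3.3 at the point $\beta_tz$, with

$$
r=2\varepsilon R\beta_th_{t-1},\qquad r'=r+2\varepsilon R\alpha_t .
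$$

Heaviness ensures $r'\ge(1+1/N)r$. In both cases we obtain a simple mean-zero $\zeta$ with

$$
\Phi(\beta_tz+\zeta)=2\varepsilon Rh_t,\qquad 
\big(\mathbb E\Phi(\zeta/\alpha_t)^p\big)^{1/p}\le\frac{40000\,\varepsilon}{w_N(Y)}\le\frac\sigma2 .
$$

For each value of $\zeta$, we will choose a vector $\theta_\zeta\in\mathbb R^2$ with $|\theta_\zeta|\le\sigma/2$. The noise at this node is $(\zeta/\alpha_t,\,0,\,\pm\theta_\zeta)$, with an independent fair sign. It has mean zero and $p$-th moment at most $\sigma^p$. The corresponding children carry

$$
z'=\beta_tz+\zeta,\qquad \nu'=\beta_t\nu\pm\alpha_t\theta_\zeta,\qquad u'=u-\eta_t\nu'/|\nu'| .
$$

Choose the vectors $\theta_\zeta$ one at a time. We require that both values of $\nu'$ are nonzero, and that the two new labels differ from each other and from all earlier labels. Since $\alpha_t,\eta_t>0$, the forbidden vectors lie in finitely many lines. A valid choice therefore exists, and all labels in the tree are distinct.

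*The oracle.* If the coordinate $u$ of a query is the label of a node at level at most $T$, return $\nabla F$ plus a sample of that node's noise. Otherwise return $\nabla F$. This oracle depends only on the query and fresh randomness, and it satisfies Assumption 3.

By induction using (9), every run follows a branch of the tree. At time $t$, its $y$-coordinate is $\ell y_t$, and its momentum satisfies $\mu=-2\varepsilon a_t$ and $\Phi(z)=2\varepsilon Rh_t$. Here the induction step uses that (9) reproduces (4) and that $|a_t|\ne Rh_t$. The gradient norm is $2\varepsilon|\nabla G(y_t)|\ge\sqrt2\varepsilon$. ∎

### C.4 Proof of Theorem 3.2

Choose a finite-dimensional subspace $Y\subset\mathcal B^*$ with $\dim Y\ge2$ and $w_N(Y)>10^5\varepsilon/\sigma$. This is possible because admissible sums are simple.

Take finitely many functionals of norm one whose maximum modulus at each $z\in Y$ is at least $\|z\|_*/2$. Their common kernel $X_0$ has finite codimension and satisfies

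$$
\|z\|_*\le2\|z+e\|_*\qquad(z\in Y,\ e\in X_0).
$$

By Dvoretzky's theorem, $X_0$ contains a subspace $E$ of dimension $T+2$ with a Euclidean norm satisfying $|e|\le\|e\|_*\le2|e|$. Identify $Z$ with $Y\oplus E$. For $m=z+e$, we have $\Phi(z)\le26\|m\|_*$ and $|e|\le3\|m\|_*$. Together with the triangle inequality, this gives

$$
\tfrac13\|m\|_*\le n(m)\le29\|m\|_*\qquad(m\in Z).
$$

The formula $\tilde n(m)=\inf_{m'\in Z}\{n(m')+29\|m-m'\|_*\}$ extends $n$ to $\mathcal B^*$ with the same bounds. By reflexivity, $\tilde n$ is the dual of a nearby norm on $\mathcal B$.

For this norm, the restriction map $Q:\mathcal B\to Z^*$ has norm at most one. Composing the objective and oracle of Proposition C.1 with $Q$ therefore gives an instance on $\mathcal B$, with all stochastic gradients in $Z$.

If $d$ is a steepest descent direction in $\mathcal B$ for $m\in Z$, then $\langle m,Qd\rangle=-n(m)$. So $Qd$ is a steepest descent direction in $Z^*$. Hence $(Qx_t)$ is a run on the instance of Proposition C.1, with the same gradient norms. ∎

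*Proof of (2).* For the lower bound, apply Theorem 3.2 with $N=N_p(\mathcal B^*,10^5\varepsilon/\sigma)-1\ge1$. This gives $T\ge(N+1)\Delta L/(5600\varepsilon^2)$. If $N_p$ is infinite, apply the theorem with every $N$.

For the upper bound, passing to a nearby norm multiplies $w_N$ by at most $87$. Now apply Theorem 3.1. ∎

## D Proofs of the Consequences

### D.1 One Norm for Countably Many Instances

The construction of Section C.4 can be carried out inside any finite-codimensional subspace of $\mathcal B^*$. We repeat it to obtain spaces $(Z_j,n_j)$ with $Z_j\subset X_j$. Using finitely many functionals as above, we choose the finite-codimensional subspaces $X_1\supset X_2\supset\cdots$ so that

$$
\|m\|_*\le2\|m+e\|_*\qquad(m\in Z_1+\dots+Z_{j-1},\ e\in X_j).
$$

Every finite sum $m=\sum_jm_j$ with $m_j\in Z_j$ then satisfies $\|m_j\|_*\le4\|m\|_*$. On the span of the $Z_j$, define

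$$
n(m)=\max\Big\{\tfrac13\|m\|_*,\ \max_jn_j(m_j)\Big\}.
$$

This norm agrees with $n_j$ on $Z_j$ and lies between $\frac13\|\cdot\|_*$ and $116\|\cdot\|_*$. Extend it to $\mathcal B^*$ as in Section C.4. We obtain one equivalent norm on $\mathcal B$ under which the lower bounds for all the $Z_j$ hold.

### D.2 Proof of Corollary 3.5

Suppose that $K<\infty$. The same is then true under every equivalent norm, and Theorem 3.1 with Lemma 2.2 gives the asserted rate. Since $N_p(\mathcal B^*,\delta)\to\infty$ as $\delta\to0$, Lemma 2.2 also gives

$$
\Big(\frac K{1200\,\delta}\Big)^q\le N_p(\mathcal B^*,\delta)\le\Big\lceil\Big(\frac{2K}\delta\Big)^q\Big\rceil
$$

for small $\delta$. Substituting into (2) proves the quantitative statement.

Now suppose that $K=\infty$. Every finite-codimensional subspace $X_j$ also has $K_p(X_j)=\infty$, because adding finitely many dimensions preserves the existence of a $p$-uniformly smooth norm.

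By Lemma 2.2, we can choose arbitrarily large $N_j$ with $w_{N_j}(X_j)>10^5(j/N_j)^{1/q}$. Put $\varepsilon_j=\sigma(j/N_j)^{1/q}$, taking $N_j$ so large that $\varepsilon_j\le\min\{1/j,\sqrt{\Delta L}/40\}$. Build $Z_j$ for these parameters as in Theorem 3.2. Under the norm of Section D.1,

$$
\mathfrak m_{\varepsilon_j}\ge\frac j{2800}\,\frac{\Delta L}{\varepsilon_j^2}\Big(\frac\sigma{\varepsilon_j}\Big)^q .
$$

So $\mathfrak m_\varepsilon$ is not $\mathcal O(\varepsilon^{-2-q})$. ∎

### D.3 Proof of Corollary 3.6

Superreflexivity is preserved by duality, by isomorphisms, and by adding finitely many dimensions. We use two further classical facts.

- A superreflexive space has an equivalent $p'$-uniformly smooth norm for all $p'>1$ sufficiently close to $1$ (Pisier, 1975).
- If $X$ is not superreflexive, then for every $k$ and $\theta\in(0,1)$ there are $z_1,\dots,z_k\in X$ and $\varphi_1,\dots,\varphi_k\in X^*$, all of norm at most one, with $\varphi_j(z_i)=\theta\mathbf 1\{j\le i\}$ (James, 1972).

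If $\mathcal B$ is superreflexive, choose such a $p'\le p$ for $\mathcal B^*$. Sums admissible for $p$ are admissible for $p'$, so Lemma 2.2 gives $w_N\to0$ under every equivalent norm. Theorem 3.1 then gives finite complexity.

If $X$ is not superreflexive, take $k=2^N$ and $\theta=3/4$, and draw $j$ uniformly from $\{1,\dots,k\}$. Locate $j$ by binary search. Let $i_s$ be the $s$-th threshold tested, and put $\chi_s=1$ if $j\le i_s$ and $\chi_s=-1$ otherwise.

The $\chi_s$ are independent fair signs, and $i_s$ is predictable. Thus $S=\sum_{s\le N}\chi_sz_{i_s}$ is admissible for $p=2$. Moreover,

$$
\mathbb E\|S\|\ge\mathbb E\varphi_j(S)=\theta N/2 .
$$

Hence $w_N(X)\ge3/8$ for all $N$.

If $\mathcal B$ is not superreflexive, this applies to every $X_j$ in Section D.1. Build $Z_j$ with $p=2$ and $N=T=j$. The hypotheses of Proposition C.1 then hold for every $j$ and every $\varepsilon\le10^{-6}\min\{\sigma,\sqrt{\Delta L}\}$. The resulting oracles satisfy Assumption 3 for all $p\le2$. Under the norm of Section D.1, every positive schedule therefore fails with probability one on some instance, at every horizon. ∎

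### D.4 Proof of Theorem 3.7

James (1978) constructed a nonreflexive space of Rademacher type $2$. Let $J$ be a separable nonreflexive subspace of it, and let $J_1\subset J_2\subset\cdots$ be finite-dimensional subspaces with dense union in $J$.

The $\ell_2$-sum $X$ of the $J_k$ is separable and reflexive, and it has type $2$. It is not superreflexive, since $J$ is finitely representable in it. Give $\mathcal B=X^*$ the norm constructed in Section D.3. This proves part 2.

Type is preserved by renorming, and type $2$ implies type $p$. So $\mathcal B^*$ has a finite type $p$ constant $T_p$. By symmetrisation, independent mean-zero errors satisfy

$$
\mathbb E\Big\|\sum_j\zeta_j\Big\|_*\le2T_p\Big(\sum_j\mathbb E\|\zeta_j\|_*^p\Big)^{1/p}. \tag{10}
$$

A batch of size $\lceil(8T_p\sigma/\varepsilon)^q\rceil$ therefore has expected error at most $\varepsilon/4$. Take $M=\lceil8\Delta L/\varepsilon^2\rceil$ normalised steps of size $\eta=\varepsilon/(2L)$, using a fresh batch at each step. By (5), the average expected gradient norm is at most

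$$
\frac\Delta{\eta M}+\frac\varepsilon2+\frac{L\eta}2\le\varepsilon .
$$

The total number of samples is bounded by (1), which proves part 1. ∎
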